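# Mesh-independent complexity of multi-material phase-field topology optimization via a maximum principle for polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** Phase-field models for strained photonic devices lead to nonconvex PDE-constrained problems over the Gibbs simplex in $H^1$. We bound the total number of linear elliptic problems needed to find an approximately stationary design. In the planar model of Adam, Hintermüller and Surowiec, with fixed interface width, we add to the objective a random linear term of arbitrarily small fixed size, drawn from a fixed finite-dimensional space. From any initial design, a gradient flow combined with Newton path-following then finds a $\tau$-stationary design of the perturbed problem after an expected $O(\log(1/\tau))$ elasticity solves and $O(\log^2(1/\tau))$ Newton steps. These bounds hold in function space and uniformly on shape-regular meshes without obtuse angles. They require no second-order condition and no strict complementarity. Without the perturbation, we obtain $O(\tau^{-2}\log(1/\tau))$ Newton steps in general, and the polylogarithmic bounds locally under a second-order condition. The main tool is a maximum principle for vector-valued obstacle problems. We also show that the $H^1$-projection onto functions with values in a convex body is Lipschitz in the maximum norm if and only if the body is a polytope.

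**Keywords** Topology optimization · Phase-field · Gibbs simplex · Maximum principle · Mesh independence · Smoothed complexity

## 1 Introduction

Germanium becomes a useful light emitter under tensile strain. In a Germanium-on-Silicon microbridge, this strain is produced by the arrangement of prestressed materials around an optical cavity. Adam et al. (2018) turned the choice of the arrangement into a topology optimization problem, using the multi-material phase-field model of Blank et al. (2014). The unknown is an $H^1$ function with values in a simplex.

A principal aim of their work was to find algorithms that make sense in function space, so that their cost does not grow as the mesh is refined. They compared a gradient flow, projected gradients and an interior point method. The first two solve a vector-valued obstacle problem in each step, and for the gradient flow they point out that many steps may be needed and that convergence is not guaranteed. For the third, mesh independence was observed but not proved. How many linear elliptic problems suffice to reach a given tolerance thus remained open.

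The known results address parts of this question. Blank and Rupprecht (2017) prove that accumulation points of projected gradient methods are stationary in function space, with exact projections. For a discretized phase-field problem, the preprint arXiv:2612.45689 bounds the squared residual by a constant over the number of projections. The projection itself is computed in Adam et al. (2019) by a semismooth Newton method that converges locally for each fixed penalty parameter. Interior point methods have a function-space theory for bounds on $L^p$ controls (Ulbrich and Ulbrich 2009), and polytope-valued designs are treated by mirror descent in Gangl et al. (2026).

More is known for scalar obstacle problems. There are multilevel methods with logarithmic dependence on the mesh size in the plane (Tai 2003) and a nearly linear time combinatorial algorithm (Chen et al. 2021). Active set iteration counts, on the other hand, grow under refinement (Papadopoulos and Hintermüller 2026). Vladu (2025) bounds the interior point iterations for M-matrix programs by essentially the cube root of the number of unknowns, and the improvement of Liu et al. (2026) for matrix scaling does not cover these programs. The mesh-independent bound of Keith et al. (2025) counts nonlinear subproblems rather than Newton steps.

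The design problem has two further difficulties: with three or more materials the scalar comparison principle is not available, and the objective is nonconvex. We overcome both.

- We prove a maximum principle whose constant depends only on the polytope of admissible values. The resulting stability of the $H^1$-projection characterizes polytopes among convex bodies (Theorem 1).
- For sufficiently integrable data, every polytope-valued obstacle problem for the Laplacian can be solved to accuracy $\tau$ in $O(\log^2(1/\tau))$ Newton steps, in any dimension and on weighted graphs (Theorem 2).
- After a small random linear perturbation, the same order of Newton steps suffices, in expectation, to find a $\tau$-stationary point of the planar design problem from any initial design (Theorems 3 and 4). The bound holds in function space and uniformly on shape-regular meshes without obtuse angles.

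To our knowledge, the last is the first global polylogarithmic bound on the number of linear solves for a problem of this kind. Its constant depends on the interface width and on the size of the perturbation, and may be very large.

Several ingredients are borrowed. The convex set in Lemma 1 comes from the theory of the Skorokhod problem and of polyhedral hysteresis (Dupuis and Ishii 1991; Krejčí 1996). Invariant sets for elliptic systems go back to Weinberger (1975). The exponential penalty is classical (Cominetti and San Martín 1994), and Newton methods for exponential objectives were studied in the maximum norm by Cohen et al. (2017). Generic nondegeneracy under linear perturbations is a familiar principle (Smale 1965; Drusvyatskiy et al. 2016). Our count of nearly stationary points is in the spirit of Yomdin (1983), and averaging the cost over perturbations follows Spielman and Teng (2004).

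Section 2 states the model, and Sect. 3 contains the maximum principle. The algorithms are given in Sect. 4 and the complexity of the nonconvex problem is analyzed in Sect. 5.

## 2 Model

### 2.1 Forward problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $D\subset\Omega$ the cavity, and $\Delta=\{y\in\mathbb R^N: y\ge0,\ \sum_i y_i=1\}$ with $N\ge2$. A design $\varphi:\Omega\to\Delta$ determines the displacement $u=u(\varphi)\in H_0^1(\Omega,\mathbb R^2)$ by
$$\int_\Omega\mathbb C(\varphi)e(u):e(w)\,dx=\int_\Omega F(\varphi):e(w)\,dx\quad\text{for all }w\in H_0^1(\Omega,\mathbb R^2).\tag{1}$$
Here $e$ is the symmetric gradient. We assume that $\mathbb C$ and $F$ are $C^{1,1}$ on $\Delta$, and that $\mathbb C$ is symmetric and uniformly positive definite on symmetric matrices. The strain objective $J^0(u)$ is any of the three proposed by Adam et al. (2018):
$$\int_D|\operatorname{tr}e(u)-e_d|^2dx\quad(e_d\in L^\infty),\qquad-\int_D|\operatorname{tr}e(u)|^2dx,\qquad-\int_D\operatorname{tr}e(u)\,dx.$$

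### 2.2 Optimization problem

Fix the perimeter weight $\alpha>0$ and the interface width $\varepsilon>0$. We minimize
$$\mathcal J_c(\varphi)=\frac{J^0(u(\varphi))}{\alpha\varepsilon}+\int_\Omega\Big(\frac12|\nabla\varphi|^2+\frac{\varphi\cdot(\mathbf 1-\varphi)}{2\varepsilon^2}-c\cdot\varphi\Big)dx\tag{2}$$
over all $\varphi\in H^1(\Omega,\Delta)$ with $\varphi_i=1$ on prescribed sets $\Pi_i$. We assume that such designs exist. For $c=0$ this is problem (10) of Adam et al. (2018), divided by $\alpha\varepsilon$. The perturbation $c$ will be piecewise constant on a fixed partition of $\Omega$, and may be read as a small local price for each material.

If $\Omega$ is a polygon, we also consider triangulations without obtuse angles and with a fixed shape-regularity constant. We call these meshes *admissible*. Both $\varphi$ and $u$ are then continuous and piecewise linear, and the constraints, again assumed feasible, are imposed at the nodes. The term $\varphi\cdot(\mathbf 1-\varphi)$ is integrated by mass lumping, and all other terms exactly.

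### 2.3 Phase-field constraints

We treat two settings simultaneously.

(C) $X\subset\mathbb R^d$ is a bounded Lipschitz domain with Lebesgue measure $m$, $V=H^1(X)$ and $\mathcal E(v,w)=\int\nabla v\cdot\nabla w$.

(D) $X$ is a finite set with masses $m_x>0$, $V=\mathbb R^X$ and $\mathcal E(v,w)=\sum_{\{x,y\}}\omega_{xy}(v(x)-v(y))(w(x)-w(y))$ with $\omega_{xy}\ge0$.

An admissible mesh with hat functions $\zeta_x$ is of type (D), with $m_x=\int\zeta_x$ and $\omega_{xy}=-\int\nabla\zeta_x\cdot\nabla\zeta_y$.

We use the same symbols for $\mathbb R^n$-valued functions, with the Euclidean norm on $\mathbb R^n$. The pairing $(\cdot,\cdot)$ and the norms $\|\cdot\|_p$ refer to $m$. For a fixed $\varrho\ge1$ put $a(v,w)=\mathcal E(v,w)+\varrho(v,w)$ and $\|v\|_V^2=a(v,v)$. Let $V_0$ consist of the functions vanishing on a given, possibly empty, measurable set $\Pi\subset X$. We denote the dual norm by $\|\cdot\|_*$ and the Riesz map of $a$ by $A:V_0\to V_0^*$.

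The admissible values form a bounded polytope
$$P=\{y\in\mathbb R^n: s_i(y)\le0,\ i=1,\dots,M\},\qquad s_i(y)=\nu_i\cdot y-b_i,\quad|\nu_i|=1,\quad b_i>0.$$
The simplex $\Delta$ has this form, with $n=N-1$, after subtracting its barycenter. Given a $P$-valued $\varphi_\Pi\in V$, let $K$ be the set of $P$-valued functions in $\varphi_\Pi+V_0$. For $f\in V_0^*$, the solution $Sf\in K$ of the obstacle problem is defined by
$$a(Sf,\psi-Sf)\ge\langle f,\psi-Sf\rangle\quad\text{for all }\psi\in K.\tag{3}$$
As usual, $\|Sf-Sf'\|_V\le\|f-f'\|_*$.

Let $B\ni0$ be closed and convex, and put $\mathcal R_B=I-\operatorname{proj}_B$. Then $\mathcal R_B(0)=0$ and $(y-y')\cdot(\mathcal R_By-\mathcal R_By')\ge|\mathcal R_By-\mathcal R_By'|^2$. Applying this to edge differences in (D), and to difference quotients along almost every coordinate line in (C), gives
$$a(v,\mathcal R_B(v))\ge\|\mathcal R_B(v)\|_V^2\quad\text{for all }v\in V.\tag{4}$$
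In the same way, $\|\operatorname{proj}_B(v)\|_V\le\|v\|_V$.

## 3 A maximum principle for polytopes

### 3.1 An invariant set

We need a convex set that is invariant under reaction forces in all the directions $\pm\nu_i$, whatever their strengths. The construction follows Krejčí (1996).

**Lemma 1** *There are $\kappa\ge1$ and a closed convex set $B$ with $0\in B\subset\{|y|\le\kappa\}$, depending only on $\nu_1,\dots,\nu_M$, such that for all $y$, all $i$ and either sign,*
$$\pm\nu_i\cdot\mathcal R_B(y)>0\quad\Longrightarrow\quad\pm\nu_i\cdot y>1.$$

*Proof* Let $\mathcal L$ be the finite family of subspaces spanned by subsets of the normals. It contains $\{0\}$ and, as $P$ is bounded, $\mathbb R^n$. Let $\vartheta\in(0,1]$ be the least value of $\operatorname{dist}(\nu_i,L)$ over $L\in\mathcal L$ and $\nu_i\notin L$. Define
$$\rho_0=0,\qquad\rho_{l+1}^2=\rho_l^2+\vartheta^{-2}(1+\rho_l)^2,\qquad\kappa=\rho_n,$$
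$$q_L(y)=\operatorname{dist}(y,L)^2+\rho_{\dim L}^2,\qquad B=\{y:q_L(y)\le\kappa^2\text{ for all }L\in\mathcal L\}.$$
The constraint for $\{0\}$ reads $|y|\le\kappa$, and the one for $\mathbb R^n$ always holds. For proper $L$ we have $q_L(0)<\kappa^2$.

Let $z=\operatorname{proj}_By$, and let $L$ be proper with $q_L(z)=\kappa^2$ and $\dim L=l$. Split $z=z_L+z_L^\perp$ orthogonally, with $z_L\in L$. From $q_{\{0\}}(z)\le q_L(z)$ we get $|z_L|\le\rho_l$. If $\nu_i\in L$, then $\nu_i\cdot z_L^\perp=0$. Otherwise $q_{L+\mathbb R\nu_i}(z)\le q_L(z)$ gives
$$\frac{(\nu_i\cdot z_L^\perp)^2}{\operatorname{dist}(\nu_i,L)^2}\ge\rho_{l+1}^2-\rho_l^2,$$
so that $|\nu_i\cdot z_L^\perp|\ge1+\rho_l$. Hence $\pm\nu_i\cdot z_L^\perp>0$ implies $\pm\nu_i\cdot z\ge1$.

By Slater's condition, $y-z$ is a nonnegative combination of these vectors $z_L^\perp$. If $\pm\nu_i\cdot(y-z)>0$, then one of them satisfies $\pm\nu_i\cdot z_L^\perp>0$, and therefore $\pm\nu_i\cdot y>\pm\nu_i\cdot z\ge1$. □

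**Lemma 2** (Maximum principle) *Let $v\in V_0$, $h\in V_0^*$, $t\ge0$ and scalar functions $\xi_i\in L^2$ satisfy*
$$Av+\sum_i\xi_i\nu_i=h,\qquad\xi_i\,(\nu_i\cdot v)\ge0\ \text{ a.e. on }\{|\nu_i\cdot v|>t\}.$$
*Then $\|v\|_\infty\le\kappa t+(\kappa+1)\|A^{-1}h\|_\infty$.*

*Proof* We may assume that $t>0$ and that $A^{-1}h$ is bounded. The function $v-A^{-1}h$ satisfies the hypotheses with right-hand side $0$ and threshold $t+\|A^{-1}h\|_\infty$. It thus suffices to treat $h=0$.

Test with $w=\mathcal R_{tB}(v)\in V_0$. Wherever $\pm\nu_i\cdot w>0$, Lemma 1 gives $\pm\nu_i\cdot v>t$, and hence $\pm\xi_i\ge0$. Thus $\xi_i\,\nu_i\cdot w\ge0$ almost everywhere, and (4) yields $\|w\|_V^2\le a(v,w)\le0$. So $v$ takes values in $tB$. □

### 3.2 Stability of the projection

**Theorem 1** (i) *In both settings, $\|Sf-Sf'\|_\infty\le(\kappa+1)\|A^{-1}(f-f')\|_\infty$ for all $f,f'\in V_0^*$.*

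(ii) *Let $X\subset\mathbb R^d$ be a bounded Lipschitz domain, let $P\subset\mathbb R^n$ be any compact convex set with interior points, and let $\operatorname{Proj}$ be the $H^1$-projection onto $H^1(X,P)$. There is a constant $C$ with*
$$\|\operatorname{Proj}g-\operatorname{Proj}g'\|_\infty\le C\|g-g'\|_\infty\quad\text{for all }g,g'\in H^1(X,\mathbb R^n)\tag{5}$$
*if and only if $P$ is a polytope.*

*Proof* (i) Replace the constraint in (3) by the penalty force $\eta^{-1}\sum_i s_i(\varphi)_+\nu_i$. The difference of the penalized solutions for $f$ and $f'$ satisfies the hypotheses of Lemma 2 with $t=0$ and $h=f-f'$. As $\eta\to0$, these solutions converge in $V$ to $Sf$ and $Sf'$, and the bound is preserved.

(ii) Translate so that $0\in\operatorname{int}P$, and take $\Pi=\emptyset$ and $\varrho=1$. For a polytope, $\operatorname{Proj}=S\circ A$ and (i) applies.

Suppose that $P$ is not a polytope. It is the intersection of its supporting half-spaces at points with a unique normal (Rockafellar 1970, Theorem 18.8), so infinitely many such normals occur. We can therefore choose two such points $y_1,y_2$ with unit outer normals $\nu_1,\nu_2$ for which $\theta=|\nu_1-\nu_2|>0$ is as small as we wish. The unit vector $z=(\nu_1-\nu_2)/\theta$ satisfies $|z\cdot\nu_i|=\theta/2$.

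Let $\chi_1,\chi_2$ be periodic Lipschitz functions of $x_1$ with values in $[0,1]$ and disjoint supports, such that each set $E_i=\{\chi_i=1\}$ occupies a quarter of the period. Put
$$g=\chi_1y_1+\chi_2y_2,\qquad v=z-\sum_{i=1}^2\chi_i(z\cdot\nu_i)\nu_i,\qquad w_i=\frac4\theta A^{-1}(1_{E_i}\nu_i).$$
As the period tends to zero, $4\cdot1_{E_i}\rightharpoonup1$. The operator $A^{-1}$ maps $L^\infty$ boundedly into a Hölder space on $\overline X$ (Nittka 2011), so $w_1-w_2\to z$ uniformly. Since $|v-z|\le\theta/2$, we can fix the period so that
$$\|v+w_2-w_1\|_\infty\le\theta.\tag{6}$$

The function $g$ is $P$-valued. On $E_i$ we have $g=y_i$ and $\nu_i\cdot v=0$. Hence
$$a(w_i,v)=0,\qquad a(w_i,\psi-g)\le0\quad\text{for all }\psi\in H^1(X,P).\tag{7}$$
In particular, $\operatorname{Proj}(g+sw_1)=g$ for $s>0$.

The gauge $\mathfrak p$ of $P$ is differentiable at $y_i$, with gradient $\nu_i/(\nu_i\cdot y_i)$. Uniformly on $\{\chi_i\ge1/2\}$, as $s\downarrow0$,
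$$\mathfrak p(g+sv)=\chi_i+s(1-\chi_i)\frac{z\cdot\nu_i}{\nu_i\cdot y_i}+o(s)\le1+o(s).$$
Outside these two sets, $\mathfrak p(g+sv)\le1/2+O(s)$. Dividing $g+sv$ by a constant $1+o(s)$ thus gives a $P$-valued function of the form $g+sv+o(s)$ in $H^1$. Compare it with $\psi_s=\operatorname{Proj}(g+sv+sw_2)$. By (7),
$$\|\psi_s-g-sv\|_V^2+s^2\|w_2\|_V^2\le\|\psi_s-g-sv-sw_2\|_V^2\le s^2\|w_2\|_V^2+o(s^2).$$
So $(\psi_s-g)/s\to v$ in $H^1$. If (5) held, then (6) would give $1-\theta/2\le\|v\|_\infty\le C\theta$, which is false for small $\theta$. □

## 4 Numerical methods

### 4.1 Path-following for the obstacle problem

From now on $P$ is again a polytope. We fix $r\in(1,\infty]$, with conjugate exponent $r'$, and assume the following for some $\gamma\ge1$.

(A1) $m(X)\le\gamma$. If $r<\infty$, there is $p>2r'$ such that $\|v\|_p\le\gamma\|v\|_V$ for all $v\in V$.

In this subsection, $C$ depends only on $P$, $r$, $p$ and $\gamma$. We always have $\|A^{-1}h\|_\infty\le\|h\|_\infty$. If $r<\infty$, fix $r_0\in(1,r)$ with $p>2r_0'$. Stampacchia's level-set argument uses only (A1) and (4) for half-lines, so in both settings it gives
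$$\|A^{-1}h\|_\infty\le C\|h\|_{r_0};\tag{8}$$
see Kinderlehrer and Stampacchia (1980, Chap. II, Appendix B).

For $\mu>0$ let $\Psi_\mu(y)=\mu\sum_ie^{s_i(y)/\mu}$. We seek a bounded $\varphi\in\varphi_\Pi+V_0$ with
$$a(\varphi,w)+(\nabla\Psi_\mu(\varphi),w)=(f,w)\quad\text{for all }w\in V_0.\tag{9}$$
Let $H$ bound the $L^r$ norms of all data considered, and put $\ell=\ell(\mu)=\log(2+H+\mu+1/\mu)$.

**Lemma 3** *Under (A1), problem (9) has a unique bounded solution $\varphi_{\mu,f}$, and:*

(i) $s_i(\varphi_{\mu,f})\le C\mu\ell$ *for all $i$;*

(ii) $\|\varphi_{\mu,f}-\varphi_{\mu',f'}\|_\infty\le C(\ell|\mu-\mu'|+\|f-f'\|_r)$ *if $\mu/2\le\mu'\le2\mu$;*

(iii) $\|\varphi_{\mu,f}-Sf\|_\infty\le C\mu\ell$ *and* $\|\varphi_{\mu,f}-Sf\|_V^2\le C(1+H)\mu\ell$.

*Proof* Uniqueness follows from monotonicity. For existence, continue the exponential affinely beyond a large argument $t_*$. The modified penalty $\tilde\Psi$ is convex and $C^1$ with bounded gradient, so the modified problem has a solution $\varphi$. We prove (i) for it with $C$ independent of $t_*$. Then $\varphi$ is bounded, because $P$ is, and it solves (9) once $t_*>C\ell$.

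First let $f$ be bounded. Put $\Lambda=C_0(2+\mu+\|f\|_\infty)^4$ and $B=\{y:\sum_ie^{s_i(y)/\mu}\le\Lambda\}$, and take $t_*>\log\Lambda$. For $C_0>M$ we have $P\subset B$. For $y\in\partial B$, the inequality $te^t\ge-1$ and the boundedness of $P$ give
$$\nabla\Psi_\mu(y)\cdot y\ge\Lambda\min_ib_i-M\mu,\qquad|y|\le C(1+\mu\log\Lambda)\le C(1+\mu)\sqrt\Lambda.$$
Thus $|\nabla\Psi_\mu|\ge\|f\|_\infty$ on $\partial B$ if $C_0$ is large. Let $z=\operatorname{proj}_B\varphi$ and $w=\varphi-z\in V_0$. Since $w$ is pointwise a nonnegative multiple of $\nabla\Psi_\mu(z)$,
$$\nabla\tilde\Psi(\varphi)\cdot w\ge\nabla\Psi_\mu(z)\cdot w\ge\|f\|_\infty|w|.$$
Testing with $w$ and using (4) gives $w=0$. Hence $s_i(\varphi)\le\mu\log\Lambda$, which is (i) for $r=\infty$.

If $r<\infty$, then $\|f1_{\{|f|>t\}}\|_{r_0}^{r_0}\le H^rt^{r_0-r}\le\mu^{r_0}$ for $t=e^{C\ell}$. By Lemma 2 and (8), replacing $f$ by $f1_{\{|f|\le t\}}$ changes the solution of the modified problem by at most $C\mu$. The bounded case now gives (i).

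For (ii), write $v=\varphi_{\mu,f}-\varphi_{\mu',f'}$, $s=s_i(\varphi_{\mu,f})$ and $s'=s_i(\varphi_{\mu',f'})$, so that $\nu_i\cdot v=s-s'$. The coefficient of $\nu_i$ in the equation for $v$ is $e^{s/\mu}-e^{s'/\mu'}$. We distinguish two regions.

- Where $s'\ge-4\mu\ell$, let $\xi_i$ be this coefficient. It has the sign of $s-s'-s'(\mu-\mu')/\mu'$. By (i), the last term has modulus at most $C\ell|\mu-\mu'|$.
- Where $s'<-4\mu\ell$, let $\xi_i=e^{s/\mu}-e^{s'/\mu}$, which has the sign of $s-s'$. Since $|t|e^t\le e^{t/2}$ for $t\le0$, the mean value theorem bounds the remainder by $|e^{s'/\mu}-e^{s'/\mu'}|\le2\mu^{-1}e^{-\ell}|\mu-\mu'|\le2|\mu-\mu'|$.

Move the remainders to the right-hand side and apply Lemma 2 with $t=C\ell|\mu-\mu'|$. This proves (ii).

For (iii), let $\varphi=\varphi_{\mu,f}$, $\hat\varphi=\operatorname{proj}_P\varphi\in K$ and $I(\psi)=\frac12\|\psi\|_V^2-(f,\psi)$. By (i), $\|\varphi-\hat\varphi\|_\infty\le C\mu\ell$. We have $\Psi_\mu\ge0$ everywhere and $\Psi_\mu\le M\mu$ on $P$. Strong convexity therefore gives
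$$\tfrac12\|\varphi-Sf\|_V^2\le I(Sf)-I(\varphi)+C\mu\le I(\hat\varphi)-I(\varphi)+C\mu\le\|f\|_1\|\varphi-\hat\varphi\|_\infty+C\mu.$$
This is the second bound. It shows that $\varphi_{\mu,f}\to Sf$ as $\mu\to0$. Summing (ii) over the parameters $2^{-l}\mu$, $l\ge0$, gives the first. □

A *Newton step* for $(\mu,f)$ replaces a bounded $\varphi$ by the solution $\varphi^+\in\varphi_\Pi+V_0$ of
$$a(\varphi^+,w)+\big(\nabla\Psi_\mu(\varphi)+\nabla^2\Psi_\mu(\varphi)(\varphi^+-\varphi),w\big)=(f,w)\quad\text{for all }w\in V_0.\tag{10}$$
This is one symmetric, coercive linear problem.

**Lemma 4** *Assume (A1). If $\rho=\|\varphi-\varphi_{\mu,f}\|_\infty\le\mu$, then*
$$\|\varphi^+-\varphi_{\mu,f}\|_\infty\le\kappa\rho^2/\mu,\qquad\|\varphi^+-\varphi_{\mu,f}\|_V\le e^{C\ell}\rho.$$

*Proof* Put $v=\varphi^+-\varphi_{\mu,f}$, $d_i=\mu^{-1}e^{s_i(\varphi)/\mu}$ and $t_i=\nu_i\cdot(\varphi_{\mu,f}-\varphi)/\mu\in[-1,1]$. Subtracting (9) from (10) yields
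$$Av+\sum_id_i(\nu_i\cdot v-g_i)\nu_i=0,\qquad g_i=\mu(e^{t_i}-1-t_i)\in[0,\rho^2/\mu].$$
Lemma 2 gives the first estimate. Testing with $v$ gives $\|v\|_V^2\le\frac14\sum_i\int d_ig_i^2\,dm$, and $d_i\le e^{C\ell}$ by Lemma 3(i). □

We call $\varphi\in\varphi_\Pi+V_0$ *centered* at $(\mu,f)$ if $\|\varphi-\varphi_{\mu,f}\|_\infty\le\mu/(4\kappa)$.

**Lemma 5** *Assume (A1). From a function centered at $(\mu,f)$, one obtains a function centered at $(\mu',f')$ in*
$$\Big\lceil C\Big(\max\{\ell(\mu),\ell(\mu')\}\Big|\log\frac{\mu'}\mu\Big|+\frac{\|f'-f\|_r}{\min\{\mu,\mu'\}}\Big)\Big\rceil$$
*Newton steps.*

*Proof* Interpolate $\log\mu$ and $f$ linearly in this many equal increments, and take one Newton step at each new pair $(\mu_l,f_l)$. For large $C$ we have $|\mu_{l+1}-\mu_l|\le\mu_l/4$, and consecutive solutions differ by at most $\mu_l/(8\kappa)$ by Lemma 3(ii). A function centered at $(\mu_l,f_l)$ is then within $3\mu_l/(8\kappa)\le\mu_{l+1}/(2\kappa)$ of the next solution. By Lemma 4, one step centers it. □

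**Theorem 2** *Assume (A1), and let $f\in L^r$ and $0<\tau<1$. Solving at most $C\log^2((2+\|f\|_r)/\tau)$ linear problems yields $\varphi$ with*
$$\|\varphi-Sf\|_\infty+\|\varphi-Sf\|_V\le\tau.$$

*Proof* Let $\varphi^0\in\varphi_\Pi+V_0$ satisfy $a(\varphi^0,w)=0$ for all $w\in V_0$. By (4) it is $P$-valued. For any $\mu$, it solves (9) with the datum $f^0=\nabla\Psi_\mu(\varphi^0)$, and $|f^0|\le M$.

Take $H=2+\|f\|_r+M\gamma$ and start with $\mu=H$. Lemma 5 leads from $(H,f^0)$ to $(H,f)$ in $C$ steps. It then leads to $(\theta(\tau/H)^3,f)$ in $C\log^2(H/\tau)$ steps. Here the constant $\theta>0$ is so small that the two errors in Lemma 3(iii) sum to at most $\tau/2$.

Each further Newton step divides the maximum-norm distance to the solution of (9) by at least four. By Lemma 4, another $C\log(H/\tau)$ steps suffice for both norms. □

### 4.2 Gradient flow

We now minimize over $K$ a functional
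$$\mathcal J_c(\varphi)=\tfrac12\|\varphi\|_V^2+j(\varphi)-(Ec,\varphi),\qquad c\in\mathbb R^k,\quad|c|\le1.$$
We make two more assumptions, with a constant $\Gamma\ge1$. They are verified for (2) in Sect. 5.3.

(A2) We have $\|\cdot\|_*\le\Gamma\|\cdot\|_r$. Along segments in $K$, the derivative of $j$ is represented by a map $G:K\to L^r$ with $\|G(\varphi)\|_r\le\Gamma$. For $\varphi,\psi\in K$ and $v=\psi-\varphi$,
$$\|G(\psi)-G(\varphi)\|_r\le\Gamma\min\{\|v\|_V,\|v\|_\infty\},\qquad j(\psi)\le j(\varphi)+(G(\varphi),v)+\tfrac14\|v\|_V^2.$$

(A3) The maps $E:\mathbb R^k\to L^r$ and $Q:L^r\to\mathbb R^k$ are linear and bounded, and $\|f-EQf\|_*\le\|f\|_r/(2\Gamma)$ for all $f\in L^r$.

From now on, $C$ may also depend on $\Gamma$, $k$ and upper bounds for $\|E\|$ and $\|Q\|$.

We call $\psi\in K$ *$\tau$-stationary* if there is $R$ with $\|R\|_r\le\tau$ and
$$\mathcal J_c'(\psi)(\tilde\psi-\psi)\ge(R,\tilde\psi-\psi)\quad\text{for all }\tilde\psi\in K.$$
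For $\tau=0$ this is the first-order optimality condition. By (3), $\psi=Sf$ satisfies the inequality with
$$R=R(f):=f+G(Sf)-Ec.$$

For (2) with $c=0$, the iteration $\varphi\mapsto S(Ec-G(\varphi))$ is the semi-implicit gradient flow of Adam et al. (2018) with time step $1/\varrho$. We perform it inexactly, with an accuracy tied to a level $\delta\le\Gamma$. Fix an integer $q$ with $2^q\ge5\Gamma^2$, and put
$$\eta=\frac1{20\Gamma^2},\qquad\mu(\delta)=\frac{\theta\delta}{\log(e\Gamma/\delta)}.$$
All data below are bounded in $L^r$ by a constant $H$, so $\mu(\delta)\ell(\mu(\delta))\le C\theta(1+|\log\theta|)\delta$ for $\theta\le1$. By Lemma 3(iii), we can fix $\theta>0$ so that every $\varphi$ centered at $(\mu(\delta),f)$ satisfies
$$\|\varphi-Sf\|_\infty\le\eta\delta/\Gamma.\tag{11}$$

**Algorithm 1** Gradient flow with path-following

*Input:* an initial design $\varphi_{\rm in}\in K$ and a tolerance $\tau\in[0,1)$.

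1. Set $f\leftarrow Ec-G(\varphi_{\rm in})$ and $\delta\leftarrow\Gamma$. Starting from the function $\varphi^0$ in the proof of Theorem 2, center $\varphi$ at $(\mu(\delta),f)$ by Lemma 5.
2. Set $\hat\varphi\leftarrow\operatorname{proj}_P\varphi$ pointwise, and $f^+\leftarrow Ec-G(\hat\varphi)$.
3. If $\|f^+-f\|_r>\delta$, set $f\leftarrow f^+$ and $\delta\leftarrow\min\{\Gamma,2^q\delta\}$. Otherwise, go to step 5 if $\delta\le\tau/2$, and set $\delta\leftarrow\delta/2$ if not.
4. Center $\varphi$ at the new pair $(\mu(\delta),f)$ by Lemma 5, and go to step 2.
5. Return an approximation of $Sf$ with accuracy $\tau$, computed by Theorem 2.

One execution of steps 2–4 is a *pass*, and a pass that changes $f$ is a *move*. Let $f_l$ and $\delta_l$ be the values at the start of the $l$th move. For $\tau>0$, write $L_\tau=\log(2/\tau)$.

**Lemma 6** *Assume (A1)–(A3).*

(i) *At the start of every pass, $\|R(f)\|_r\le3\delta$, and a move changes $f$ by at most $4\delta$ in $L^r$. If $\tau>0$, a pass takes at most $CL_\tau$ Newton steps. On termination, $Sf$ is $\tau$-stationary.*

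(ii) *For all $f,f'\in L^r$ and $v=Sf'-Sf$,*
$$\mathcal J_c(Sf')-\mathcal J_c(Sf)\le(f'-f+R(f),v)-\tfrac14\|v\|_V^2\le\|f'-f+R(f)\|_*^2.\tag{12}$$

(iii) *For consecutive moves, $U_l=\mathcal J_c(Sf_l)+\delta_l^2/(64\Gamma^2)$ satisfies*
$$U_{l+1}\le U_l-\delta_l^2/(128\Gamma^2).\tag{13}$$

*Proof* (i) By (11) and (A2), in every pass
$$\|f^+-f+R(f)\|_r=\|G(Sf)-G(\hat\varphi)\|_r\le\eta\delta,\tag{14}$$
$$\|R(f^+)\|_r=\|G(Sf^+)-G(\hat\varphi)\|_r\le\Gamma\|Sf^+-Sf\|_V+\eta\delta.\tag{15}$$
Every residual in the algorithm is a difference of two values of $G$. Hence $\|R(f)\|_r\le3\delta$ whenever $\delta=\Gamma$, in particular initially.

We continue by induction. If a pass is not a move, (14) gives $\|R(f)\|_r\le\frac32\delta$. This preserves the bound when $\delta$ is halved, and proves $\tau$-stationarity on termination. In a move, (14) gives $\|f^+-f\|_r\le4\delta$. Then (15) gives $\|R(f^+)\|_r\le5\Gamma^2\delta\le2^q\delta$, which again preserves the bound.

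All levels exceed $\tau/4$. In a pass, $\mu$ changes by a bounded factor, and both $\ell$ and $\delta/\mu(\delta)$ are at most $CL_\tau$. Lemma 5 gives the cost.

(ii) We have $\frac12\|Sf'\|_V^2-\frac12\|Sf\|_V^2=a(Sf',v)-\frac12\|v\|_V^2$, and $a(Sf',v)\le(f',v)$ by (3). Add the inequality for $j$ in (A2) and the term $-(Ec,v)$.

(iii) Put $v_l=Sf_{l+1}-Sf_l$. By (12) and (14),
$$\mathcal J_c(Sf_{l+1})-\mathcal J_c(Sf_l)\le2\Gamma^2\eta^2\delta_l^2-\tfrac18\|v_l\|_V^2.$$
At move $l+1$, the test in step 3 and (14) give $\|R(f_{l+1})\|_r\ge\delta_{l+1}/2$. Hence (15) yields $\delta_{l+1}^2\le8\Gamma^2\|v_l\|_V^2+8\eta^2\delta_l^2$. Combining the two estimates, $U_{l+1}\le\mathcal J_c(Sf_l)+3\Gamma^2\eta^2\delta_l^2$. Finally, $3\Gamma^2\eta^2\le1/(128\Gamma^2)$. □

## 5 Complexity results

### 5.1 Global complexity

By (13), a move at level $t$ lowers $U_l$ by an amount of order $t^2$. We now group the moves at this level into clusters, on each of which $U_l$ varies only by $O(t^2)$. The number of clusters is controlled by a single measure that does not depend on $c$ or $t$.

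**Lemma 7** *Assume (A1)–(A3). There is a Borel measure $\pi$ on $\mathbb R^k$ with $\pi(\mathbb R^k)\le C$ and the following property. For all $|c|\le1$, all initial designs, all tolerances and every level $t$, the number of moves with $\delta_l=t$ is at most*
$$C\,t^{-k}\,\pi(B_{Ct}(c)).\tag{16}$$

*Proof* The map $T=G\circ S:V_0^*\to L^r$ is bounded by $\Gamma$ and $\Gamma$-Lipschitz. By (A3), $(I-EQ)T$ is $\frac12$-Lipschitz on $V_0^*$. Thus $\Xi=I+(I-EQ)T$ is a bijection of $V_0^*$ with a $2$-Lipschitz inverse. Define
$$\Phi:\mathbb R^k\to\mathbb R^k,\qquad\Phi(z)=z+QT(\Xi^{-1}(Ez)).$$
This map is $C$-Lipschitz and does not depend on $c$.

To a move with $\delta_l=t$ we assign the point $z_l=c-QT(f_l)$, so that $|z_l|\le C$. Direct substitution gives $\Xi(f_l)-Ez_l=R(f_l)$. Since $\|R(f_l)\|_r\le3t$, it follows that
$$\|f_l-\Xi^{-1}(Ez_l)\|_*\le Ct,\qquad|\Phi(z_l)-c|=|QT(\Xi^{-1}(Ez_l))-QT(f_l)|\le Ct.\tag{17}$$

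Tile $\mathbb R^k$ by cubes of side $t$, and call a cube occupied if it contains one of these points. As $t\le\Gamma$, all occupied cubes lie in a fixed ball of radius $C$. Let $\pi$ be the image under $\Phi$ of Lebesgue measure on that ball. By (17), $\Phi$ maps every occupied cube into $B_{Ct}(c)$. There are therefore at most $t^{-k}\pi(B_{Ct}(c))$ occupied cubes.

If $z_l$ and $z_{l'}$ lie in the same cube, (17) gives $\|f_l-f_{l'}\|_*\le Ct$. Applying (12) in both directions, we obtain $|U_l-U_{l'}|\le Ct^2$. By (13), at most $C$ moves belong to one cube. □

**Theorem 3** *Assume (A1)–(A3), and let $|c|\le1$ and $0<\tau<1$. Algorithm 1 terminates, and its output is within $\tau$ of a $\tau$-stationary point of $\mathcal J_c$, both in $V$ and in $L^\infty$. For every initial design, its cost is bounded as follows.*

(i) *For every $c$, it takes at most $C\tau^{-2}$ passes and $C\tau^{-2}L_\tau$ Newton steps.*

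(ii) *There is a measurable function $Y$, independent of $\tau$ and of the initial design, with*
$$|\{c:|c|\le1,\ Y(c)>y\}|\le C/y\quad\text{for all }y>0,$$
*such that it takes at most $Y(c)L_\tau$ passes and $Y(c)L_\tau^2$ Newton steps.*

(iii) *If $c$ is uniformly distributed in $B_\sigma(0)$, $0<\sigma\le1$, then the numbers of passes and of Newton steps are bounded by random variables with expectations at most $C\sigma^{-k}L_\tau$ and $C\sigma^{-k}L_\tau^2$.*

*Moreover, for almost every $c$ and every initial design, the designs $\hat\varphi$ generated with $\tau=0$ converge in $L^\infty$ to a single stationary point.*

*Proof* A move raises $\log_2\delta$ by at most $q$, and every other pass except the last lowers it by one. If there are $n_*$ moves, there are thus at most $C(n_*+L_\tau)$ passes. By Lemma 6(i) and Theorem 2, there are at most $CL_\tau(n_*+L_\tau)$ Newton steps, and the output has the stated accuracy. It remains to bound $n_*$.

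The data $f_l$ are bounded, so (12) shows that $U_l$ varies by at most $C$. By (13), $\sum_l\delta_l^2\le C$. Since $\delta_l>\tau/4$, we get $n_*\le C\tau^{-2}$. This proves termination and (i).

The levels have the form $2^{-i}\Gamma$, and at most $CL_\tau$ of them occur. By Lemma 7, the bounds in (ii) hold with
$$Y(c)=C\Big(1+\sup_{t>0}t^{-k}\pi(B_t(c))\Big).$$
The estimate on the distribution of $Y$ is the weak-type Hardy–Littlewood inequality for the measure $\pi$.

By Fubini's theorem, the integral of (16) over $c\in\mathbb R^k$ is at most $C$, for every $t$. Summing over the levels and dividing by $|B_\sigma(0)|$ gives (iii).

Finally, let $\tau=0$ and $Y(c)<\infty$. The number of moves per level is bounded, so $\sum_l\delta_l<\infty$. Hence $\delta\to0$, and $f$ converges in $L^r$ to some $\bar f$. Lemma 6(i) gives $R(\bar f)=0$. By (11) and Theorem 1(i), $\hat\varphi\to S\bar f$ in $L^\infty$. □

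### 5.2 Second-order conditions

Parts (ii) and (iii) of Theorem 3 say nothing about a prescribed value such as $c=0$. For such a value we have a local result, by an error bound argument in the manner of Luo and Tseng (1993).

**Proposition 1** *Assume (A1)–(A3). Let $\bar\varphi$ be stationary for $\mathcal J_c$, and suppose that for some $\beta>0$*
$$\mathcal J_c'(\psi)(\psi-\bar\varphi)\ge\beta\|\psi-\bar\varphi\|_V^2\quad\text{for all }\psi\in K\text{ with }\|\psi-\bar\varphi\|_V\le\beta.\tag{18}$$
*There are $\delta_*,C>0$, depending also on $\beta$, with the following property. If $0<\tau<1$ and a pass starts with $\delta\le\delta_*$ and $\|Sf-\bar\varphi\|_V\le\beta$, then Algorithm 1 stops after at most $CL_\tau$ further passes and $CL_\tau^2$ further Newton steps. Its output is within $C\tau$ of $\bar\varphi$ in $V$ and in $L^\infty$.*

*Proof* Put $\bar f=Ec-G(\bar\varphi)$, so that $S\bar f=\bar\varphi$ and $R(\bar f)=0$. If $\psi=Sf$ lies in the ball in (18), then $\beta\|\psi-\bar\varphi\|_V^2\le(R(f),\psi-\bar\varphi)$. Consequently,
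$$\|f-\bar f\|_r\le\|R(f)\|_r+\Gamma\|\psi-\bar\varphi\|_V\le C\|R(f)\|_r.\tag{19}$$
Integrating (18) along a segment gives $\mathcal J_c(\psi)\ge\mathcal J_c(\bar\varphi)$. Together with (12) and (19), this shows that
$$\delta_l^2/(64\Gamma^2)\le U_l-\mathcal J_c(\bar\varphi)\le C\delta_l^2\tag{20}$$
for every move with $Sf_l$ in the ball.

As long as the iterates remain there, the monotonicity of $U_l$ gives $\delta_l\le C\delta_*$, and hence $\|f_{l+1}-\bar f\|_r\le C\delta_*$. For small $\delta_*$ they therefore never leave. By (13) and (20), $U_l-\mathcal J_c(\bar\varphi)$ decreases geometrically. Since $\delta_l>\tau/4$, at most $CL_\tau$ moves remain. The cost follows as in Theorem 3, and the accuracy from (19) and Theorem 1(i). □

**Remark 1** In function space, (18) follows from the second-order sufficient condition in Adam et al. (2018, Theorem 3). There $\mathcal J_0$ is twice Fréchet differentiable, and $\mathcal J_0''(\bar\varphi)$ is coercive on the feasible directions $v$ with $\mathcal J_0'(\bar\varphi)v\le\eta_0\|v\|_V$, for some $\eta_0>0$. In the expansion
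$$\mathcal J_0'(\bar\varphi+v)v=\mathcal J_0'(\bar\varphi)v+\mathcal J_0''(\bar\varphi)[v,v]+o(\|v\|_V^2),$$
the first term is nonnegative. Either it dominates for small $v$, or coercivity applies to the second.

### 5.3 Ge-on-Si microbridge design

**Theorem 4** *Consider problem (2) under the assumptions of Sects. 2.1 and 2.2. There are $r\in(1,2)$, $\varrho\ge1$ and a finite partition of $\Omega$ with the following property. Identify $\mathbb R^k$ with the functions $c:\Omega\to\mathbb R^N$ that are constant on each cell and satisfy $\sum_ic_i=0$. Then (A1)–(A3) hold in function space and on all admissible meshes, with the same constants.*

*Consequently, Theorem 3 applies to (2) with mesh-independent $C$ and $k$, and each pass requires two elasticity solves. In particular, for $c$ uniformly distributed in $B_\sigma(0)$, $0<\sigma\le1$, the expected cost is at most $C\sigma^{-k}\log(2/\tau)$ elasticity solves and $C\sigma^{-k}\log^2(2/\tau)$ Newton steps.*

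*Proof* In this proof, constants depend on the data of (2) and on the shape-regularity constant, but not otherwise on the mesh. For piecewise linear functions, lumped and exact $L^p$ norms are uniformly equivalent. The planar Sobolev embedding therefore gives (A1) for every $r>1$.

Subtract the barycenter from $\varphi$, and take derivatives of $\mathbb C$ and $F$ along the simplex. Let $z$ solve the continuous or discrete adjoint equation $\int\mathbb C(\varphi)e(z):e(w)=-(J^0)'(u)w$. The derivative of $j_0=J^0(u(\varphi))/(\alpha\varepsilon)$ in a feasible direction $v$ is $\int g(\varphi)\cdot v$, where
$$\alpha\varepsilon\,g(\varphi)=\mathbb C'(\varphi)e(u):e(z)-F'(\varphi):e(z).$$
For each of the three objectives, $(J^0)'(u)w=\int\Sigma:e(w)$, where $\Sigma$ is affine in $e(u)$ with bounded coefficients. Lemma 8 in the Appendix thus bounds $\nabla u$ and $\nabla z$ in $L^{p_0}$ for some $p_0>2$. Define $r$ by $1/r=1/2+1/p_0$. Then
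$$1/r'+1/p_0=1/2,\qquad1/r'+2/p_0=1/r.$$
Subtract the state and adjoint equations for two designs $\varphi,\tilde\varphi$. Korn's and Hölder's inequalities give first
$$\|\nabla(u-\tilde u)\|_{L^2}+\|\nabla(z-\tilde z)\|_{L^2}\le C\|\varphi-\tilde\varphi\|_{L^{r'}},$$
and then
$$\|g(\varphi)\|_{L^r}\le C,\qquad\|g(\varphi)-g(\tilde\varphi)\|_{L^r}\le C\|\varphi-\tilde\varphi\|_{L^{r'}}.$$

Put $G_0=g$ in function space, and $G_0(x)=m_x^{-1}\int g\zeta_x$ on a mesh. By Jensen's inequality, $G_0$ obeys the same bounds. It follows that
$$j_0(\varphi+v)\le j_0(\varphi)+(G_0(\varphi),v)+C\|v\|_{r'}^2.$$
Since $H^1(\Omega)$ embeds compactly in $L^{r'}(\Omega)$, Ehrling's inequality provides $\varrho\ge1$ with $C\|v\|_{r'}^2\le\frac14\|v\|_V^2$. Up to an additive constant, (2) has the form used in Sect. 4.2, with
$$j=j_0-\tfrac12(\varrho+\varepsilon^{-2})\|\varphi\|_2^2,\qquad G=G_0-(\varrho+\varepsilon^{-2})\varphi.$$
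The added term is concave, so (A2) holds for a suitable $\Gamma$.

For (A3), write $\overline v$ for the cellwise average of $v$. As the cell diameters tend to zero, $\overline v\to v$ in $L^{r'}$, uniformly on compact sets. Given $\eta_1>0$, we can thus fix a partition with
$$\|v-\overline v\|_{L^{r'}}\le\eta_1\|v\|_{H^1}\quad\text{for all }v\in H^1(\Omega).$$
Define $E$ by $(Ec,v)=\int_\Omega c\cdot v$. In function space put $f^\sharp=f$. On a mesh put $f^\sharp=\sum_xf(x)(4\zeta_x-1)$ on each triangle, the sum being over its vertices. In both cases $(f,v)=\int_\Omega f^\sharp\cdot v$ for all $v\in V$, and $\|f^\sharp\|_{L^r}\le C\|f\|_r$. With $Qf=\overline{f^\sharp}$, the maps $E$ and $Q$ are uniformly bounded, and
$$(f-EQf,v)=\int_\Omega f^\sharp\cdot(v-\overline v)\le C\eta_1\|f\|_r\|v\|_V.$$
The last constant does not depend on the partition. Choosing $\eta_1\le1/(2C\Gamma)$ proves (A3). □

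## 6 Conclusions

For the planar multi-material design problem, an approximately stationary point of a slightly perturbed objective can be found from any initial design with a polylogarithmic expected number of linear solves, uniformly over admissible meshes. The maximum principle bounds the cost of each step of the gradient flow, and the count of nearly stationary points bounds the number of steps.

The result has limits. It counts exact linear solves and concerns stationary points, not global minimizers. The exceptional set of perturbations in Theorem 3(ii) may vary with the mesh, although the bound on its measure does not. The constants are at least exponential in the dimension $k$, which depends on $\alpha$ and $\varepsilon$. The experiments of Adam et al. (2018) reduce $\varepsilon$ together with the mesh size and use a logarithmic barrier, and we prove no bound for that regime or for that method.

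## Appendix

We prove the Meyers-type estimate used in Theorem 4.

**Lemma 8** *There are $p_0>2$ and $C$ with the following property. Let $\mathcal U$ be $H_0^1(\Omega,\mathbb R^2)$ or its piecewise linear subspace on an admissible mesh, let $\varphi:\Omega\to\Delta$ be measurable, and let $\Sigma\in L^{p_0}$. If $u\in\mathcal U$ satisfies $\int\mathbb C(\varphi)e(u):e(w)=\int\Sigma:e(w)$ for all $w\in\mathcal U$, then $\|\nabla u\|_{L^{p_0}}\le C\|\Sigma\|_{L^{p_0}}$.*

*Proof* Let $\mathcal I$ be the identity in the continuous case. On a mesh, let it be the projection onto $\mathcal U$ of Scott and Zhang (1990), which is bounded on each $W_0^{1,p}$ uniformly over shape-regular meshes. The form
$$b(v,w)=\int_\Omega\mathbb C(\varphi)e(\mathcal Iv):e(\mathcal Iw)+\int_\Omega\nabla(v-\mathcal Iv):\nabla(w-\mathcal Iw)$$
defines uniformly bounded operators $W_0^{1,p}\to W^{-1,p}$ for $p=4/3$ and $p=4$. By Korn's inequality, it is uniformly coercive for $p=2$.

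On a Lipschitz domain, both families of spaces are complex interpolation scales (Jerison and Kenig 1995). By Šneĭberg's theorem, an operator that is bounded at the ends of such a scale and invertible at an interior point is invertible nearby. The neighborhood and the bound on the inverse depend only on the given bounds (Auscher et al. 2019, Appendix). Our operators are thus uniformly invertible for some $p_0>2$. Since $b(u,w)=\int\Sigma:e(\mathcal Iw)$ for all $w\in H_0^1$, the estimate follows. □

## References

Adam L, Hintermüller M, Surowiec TM (2018) A PDE-constrained optimization approach for topology optimization of strained photonic devices. Optim Eng. https://doi.org/10.1007/s11081-018-9394-5

Adam L, Hintermüller M, Surowiec TM (2019) A semismooth Newton method with analytical path-following for the $H^1$-projection onto the Gibbs simplex. IMA J Numer Anal 39:1276–1295

arXiv:2612.45689. A structure-preserving projected gradient method with explicit energy control for phase-field topology optimization. Preprint

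Auscher P, Bortz S, Egert M, Saari O (2019) Nonlocal self-improving properties: a functional analytic approach. Tunis J Math 1:151–183

Blank L, Garcke H, Farshbaf-Shaker MH, Styles V (2014) Relating phase field and sharp interface approaches to structural topology optimization. ESAIM Control Optim Calc Var 20:1025–1058

Blank L, Rupprecht C (2017) An extension of the projected gradient method to a Banach space setting with application in structural topology optimization. SIAM J Control Optim 55:1481–1499

Chen L, Peng R, Wang D (2021) $\ell_2$-norm flow diffusion in near-linear time. In: Proceedings of FOCS 2021

Cohen MB, Mądry A, Tsipras D, Vladu A (2017) Matrix scaling and balancing via box constrained Newton's method and interior point methods. In: Proceedings of FOCS 2017

Cominetti R, San Martín J (1994) Asymptotic analysis of the exponential penalty trajectory in linear programming. Math Program 67:169–187

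Drusvyatskiy D, Ioffe AD, Lewis AS (2016) Generic minimizing behavior in semialgebraic optimization. SIAM J Optim 26:513–534

Dupuis P, Ishii H (1991) On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. Stoch Stoch Rep 35:31–62

Gangl P, Keith B, Kim D, Lazarov BS, Surowiec TM (2026) The SiMPL method for multi-material topology optimization. arXiv:2605.11994

Jerison D, Kenig CE (1995) The inhomogeneous Dirichlet problem in Lipschitz domains. J Funct Anal 130:161–219

Keith B, Masri R, Zeinhofer M (2025) A priori error analysis of the proximal Galerkin method. arXiv:2507.13516

Kinderlehrer D, Stampacchia G (1980) An introduction to variational inequalities and their applications. Academic Press, New York

Krejčí P (1996) Hysteresis, convexity and dissipation in hyperbolic equations. Gakkōtosho, Tokyo

Liu CH, Sidford A, Tu TW (2026) Near-optimal parallel M-matrix scaling. arXiv:2610.22302

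Luo ZQ, Tseng P (1993) Error bounds and convergence analysis of feasible descent methods: a general approach. Ann Oper Res 46:157–178

Nittka R (2011) Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains. J Differ Equ 251:860–880

Papadopoulos IPA, Hintermüller M (2026) Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622

Rockafellar RT (1970) Convex analysis. Princeton University Press, Princeton

Scott LR, Zhang S (1990) Finite element interpolation of nonsmooth functions satisfying boundary conditions. Math Comput 54:483–493

Smale S (1965) An infinite dimensional version of Sard's theorem. Am J Math 87:861–866

Spielman DA, Teng SH (2004) Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J ACM 51:385–463

Tai XC (2003) Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. Numer Math 93:755–786

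Ulbrich M, Ulbrich S (2009) Primal-dual interior-point methods for PDE-constrained optimization. Math Program 117:435–485

Vladu A (2025) Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619

Weinberger HF (1975) Invariant sets for weakly coupled parabolic and elliptic systems. Rend Mat 8:295–310

Yomdin Y (1983) The geometry of critical and near-critical values of differentiable mappings. Math Ann 264:495–515
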